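# Optimal Best-Arm Identification When Many Studies Reuse the Same Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline data shortens best-arm identification, but one misleading data set can mislead everyone who uses it. We consider $m$ studies that read the same log and then experiment separately. We require that any $k$ of them err together with probability at most $\delta^k$, as independent studies do. We show that the least total number of online samples, as $\delta\to0$, is given by a convex program, and we give an algorithm that attains it without communication between the studies. If the studies ask the same question, an offline sample is worth exactly $1/m$ of an online sample to each. If their hardest alternatives do not collide, each can use a small log in full. For studies of bounded difficulty that share a fixed set of arms, the total saving is at most of order $m^{1/3}$. This order is attained, and we find the exact constant for a shared Gaussian control.

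## 1 Introduction

Sequential experiments are expensive, and relevant data has often been collected already. Agrawal, Juneja, Shanmugam and Suggala [1] determined how much such a log helps in fixed-confidence best-arm identification (BAI). Their answer depends on the guarantee sought. Let $e(H)$ be the probability of error given the log $H$. If one requires $\mathbb E[e(H)]\le\delta$, an offline sample counts as much as an online sample of the same arm. If one requires $e(H)\le\delta$ for almost every log, it counts for nothing [1, Appendix B.2].

The difference matters once a log is published. If $m$ teams run the same policy on it, all of them err with probability $\mathbb E[e(H)^m]$. The first guarantee allows this to be $\delta$, in which case replication adds no assurance. The second gives $\delta^m$, but wastes the log.

In this work, we ask how many times a log can be used while simultaneous errors remain as rare as for independent studies. Splitting the log into disjoint parts is a natural remedy, and it saves at most as many online samples as the log contains. We show that this cannot be improved for replications of one question. For different questions, it can be improved by an unbounded factor.

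**Contributions:** We allow arbitrarily overlapping BAI questions, any regular single-parameter exponential family, and an unknown adaptive logging policy.

- We give a lower bound on the total online cost and an algorithm that matches it as $\delta\to0$ (Theorems 2.1, 3.1 and 3.2).
- Under the guarantee $\|e(H)\|_m\le\delta$, offline samples are discounted by exactly $1/m$ (Corollary 3.3). The two conclusions of [1] correspond to $m=1$ and $m\to\infty$.
- We give a necessary and sufficient condition for every study to deduct a small log in full (Theorem 2.3).
- We prove a cube-root law for the total value of a log with many users (Theorems 2.4 and 2.5).

**Related work:**

*Offline and online BAI.* Our lower bound uses the change of measure of [2], and the purely online problem was solved in [3]. The works [1] and [4], the second of which allows biased logs, concern a single user. Planning from a preliminary estimate and then verifying it is an established technique [5, 6].

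*Data reuse.* Shared controls are known to make simultaneous false positives more likely [7, 8], and Howard et al. [8] propose stricter critical values. The closest work in motivation is that of Dale et al. [9, 10], who limit the dependence between errors by splitting or subsampling a data set. To our knowledge, the least amount of fresh data that separate users of a log need has not been determined before.

*Borrowing historical data.* The power prior [11] raises the historical likelihood to a chosen power. Strict conditional error control typically rules out gains from borrowing [12]. Corollary 3.3 identifies a frequentist guarantee for which the power $1/m$ is optimal.

## 2 Problem setting and lower bound

**Distributional assumption:** The $K$ arms belong to a known single-parameter exponential family (SPEF) whose natural parameter space is open. We index distributions by their means, which form an open interval $\mathcal S$. For $w\in\mathbb R_+^K$, write
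$$|w|=\sum_aw_a,\qquad D_w(\mu,\lambda)=\sum_aw_a\,\mathrm{KL}(\mu_a,\lambda_a).$$
For an empirical mean on the boundary of $\mathcal S$, $\mathrm{KL}$ denotes the Cramér rate function. Throughout, $L=\log(1/\delta)\ge1$.

**Setup and objective:** Study $j\in[m]$ seeks the best arm in a known set $A_j\subseteq[K]$, with $|A_j|\ge2$. An *instance* is a vector $\mu\in\mathcal S^K$ under which each $A_j$ has a unique best arm $k_j=k_j(\mu)$.

A possibly adaptive logging policy produces a log $H$ of $\tau_1$ samples from $\mu$, with counts $N^o$ and empirical means $\hat\mu^o$. Each study reads all of $H$. It then draws its own samples from arms in $A_j$, stops almost surely after $\tau^j$ draws, and names an arm. The studies do not communicate, so they are independent given $H$. Let $e_j(H)$ be the conditional error probability of study $j$.

*Jointly $\delta$-correct policies:* We require, for every instance $\mu$ and every $J\subseteq[m]$,
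$$\mathbb P_\mu(\text{every study in }J\text{ errs})=\mathbb E_\mu\prod_{j\in J}e_j(H)\le\delta^{|J|}.$$
By expanding a product, the number of errors $X$ then satisfies $\mathbb E e^{tX}\le(1+\delta(e^t-1))^m$ for $t\ge0$. It therefore obeys the binomial Chernoff bound. Our aim is to minimize $\sum_j\mathbb E_\mu[\tau^j]$.

### 2.1 Lower bound

Let $\mathrm{Alt}_j(\mu)$ be the set of $\lambda\in\mathcal S^K$ such that $\lambda_b\ge\lambda_{k_j}$ for some $b\in A_j\setminus\{k_j\}$. For $n\in\mathbb R_+^K$ and $\ell>0$, define the problem $\mathbf P(\mu,n,\ell)$ over vectors $N^j\ge0$ supported on $A_j$:
$$\min\ \sum_j|N^j|\quad\text{s.t.}\quad\sum_{j:\,\lambda\in\mathrm{Alt}_j(\mu)}\big(\ell-D_{N^j}(\mu,\lambda)\big)^+\le D_n(\mu,\lambda)\quad\forall\lambda\in\mathcal S^K.\tag{1}$$
A sum of positive parts is a maximum over subsets. The constraint is therefore equivalent to
$$D_{n+\sum_{j\in J}N^j}(\mu,\lambda)\ge|J|\,\ell\qquad\forall J\ne\emptyset,\ \ \forall\lambda\in\bigcap_{j\in J}\mathrm{Alt}_j(\mu).\tag{2}$$
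The feasible set is nonempty, closed and convex, and the minimum is attained. Its value $T(\mu,n,\ell)$ is positively homogeneous in $(n,\ell)$. We write $T(\mu,n)=T(\mu,n,1)$. For $m=1$, this is problem **P1** of [1].

**Theorem 2.1.** *Suppose $L_\delta:=(1-m\delta)L-\log2>0$. For any logging policy, any jointly $\delta$-correct policies and any instance $\mu$,*
$$\sum_j\mathbb E_\mu[\tau^j]\ge T(\mu,\mathbb E_\mu[N^o],L_\delta).$$

The proofs for this section are in Appendix B.

### 2.2 Properties of the lower bound

Section 3 shows that the bound is attained. A log with counts about $nL$ thus saves about $V(\mu,n)L$ online samples in total, where
$$V(\mu,n)=T(\mu,0)-T(\mu,n).$$
Splitting the log saves at most $|n|$ in these units. At the other extreme, Lemma A.2 gives
$$V(\mu,n)\le V_{\max}(n):=\sum_j\sum_{a\in A_j}n_a.$$
Equality means that every study deducts every relevant offline sample.

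*Intuitive picture:* The log supplies evidence $D_n(\mu,\lambda)$ against each alternative $\lambda$. By (1), this must cover the combined shortfall of the studies against that same $\lambda$. A study that saves a few samples falls short only near its hardest alternatives. Studies with different hardest alternatives therefore draw on different parts of the offline likelihood function.

**The same question:** Let $T_1$ denote the value $T$ for a single study on $[K]$.

**Proposition 2.2.** *If $A_j=[K]$ for all $j$, then $T(\mu,n)=m\,T_1(\mu,n/m)$. In particular, $V(\mu,n)\le|n|$.*

**Different questions:** We use the following facts about study $j$ alone, with no log and $\ell=1$ ([3, Section 2]; see also [1, Theorem 2.2]). Its optimal allocation $N^{j*}$ is unique and positive on $A_j$. For $b\in A_j\setminus\{k_j\}$, let $x_{j,b}$ be the $N^{j*}$-weighted average of $\mu_{k_j}$ and $\mu_b$. Let $\lambda^{j,b}$ be $\mu$ with both of these means replaced by $x_{j,b}$. Then $\lambda^{j,b}$ minimizes $D_{N^{j*}}(\mu,\cdot)$ over $\{\lambda_b\ge\lambda_{k_j}\}$, and
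$$D_{N^{j*}}(\mu,\lambda^{j,b})=1,\qquad\sum_{b\in A_j\setminus\{k_j\}}\frac{\mathrm{KL}(\mu_{k_j},x_{j,b})}{\mathrm{KL}(\mu_b,x_{j,b})}=1.\tag{3}$$
We call the $\lambda^{j,b}$ the *hardest alternatives* of study $j$. Studies $i\ne j$ *collide* if some $\lambda^{i,b}$ and $\lambda^{j,b'}$ agree on $A_i\cap A_j$ and differ from $\mu$ at some arm of $A_i\cap A_j$.

**Theorem 2.3.** *If no two studies collide, then $V(\mu,n)=V_{\max}(n)$ for all sufficiently small $n\ge0$. If two studies collide, then $V(\mu,n)<V_{\max}(n)$ for every $n$ with positive coordinates.*

For example, take Gaussian arms with distinct means, and run one study for every pair of arms. The hardest alternative of a pair moves both means to their midpoint, so no two studies collide. Each sample in a small log then saves $K-1$ online samples.

**Many studies:** For a fixed log, full reuse eventually fails as studies are added. The next result bounds the total saving.

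**Theorem 2.4.** *Let $\mathcal C$ be a set of $d$ arms that contains the support of $n$ and every intersection $A_i\cap A_j$ with $i\ne j$. Suppose all means lie in a compact interval $I\subset\mathcal S$. Suppose also that every study has at most $K_0$ arms and a best arm that leads by at least $\gamma>0$. Then*
$$V(\mu,n)\le\Gamma\,(d|n|)^{2/3}\,m^{1/3},$$
*where $\Gamma$ depends only on the family, $I$, $K_0$ and $\gamma$.*

The order $m^{1/3}$ is attained in the following *shared-control model*. Arms $0,1,\dots,m$ are Gaussian with unit variance, $A_j=\{0,j\}$, and $\Delta_j=\mu_j-\mu_0>0$. We take $n=(n_0,0,\dots,0)$ with $n_0>0$. Put $r_j=2/\Delta_j$, so that study $j$ alone needs about $r_j^2L$ samples per arm.

**Theorem 2.5.** *In the shared-control model, the following hold.*

**(a)** *Suppose $n_0\le\min_jr_j^2/2$. Then $V=mn_0$ if and only if $|r_i-r_j|\ge\sqrt{n_0}$ for all $i\ne j$.*

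**(b)** *Let $r_1,r_2,\dots$ be i.i.d. on a compact interval in $(0,\infty)$, with a positive continuous density $f$. Then, almost surely,*
$$\lim_{m\to\infty}\frac{V}{m^{1/3}}=\frac{(3n_0)^{2/3}}2\int f(r)^{1/3}\,dr.$$

To illustrate (a), take four studies that alone would need $400L$, $900L$, $1600L$ and $2500L$ samples per arm. All four can deduct the same $100L$ logged controls. Four studies with equal gaps can deduct only $100L$ between them.

The integral in (b) also appears in high-resolution quantization [13]. Here it comes from packing parabolas under a common ceiling.

## 3 The algorithm

All studies compute the same plan from the log. The plan divides the offline evidence among them, separately for each alternative. Define
$$B=\tau_1+(L+1)^2,\qquad\beta=\Big(1+\frac1L\Big)\Big(\log\frac2\delta+2K\log\big(2B(L+1)\big)\Big),\qquad R=\min\{L,\min_aN^o_a\}.$$

**Planning rule:** The plan is *accepted* if $R>0$, $\hat\mu^o$ is an instance, and $T(\hat\mu^o,N^o,\beta)\le RL$. In that case, let $(\hat N^j)_j$ be the solution of $\mathbf P(\hat\mu^o,N^o,\beta)$ with least Euclidean norm. Define the shortfalls and the *shares*
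$$u_j(\lambda)=\big(\beta-D_{\hat N^j}(\hat\mu^o,\lambda)\big)^+\,\mathbf 1\{\lambda\in\mathrm{Alt}_j(\hat\mu^o)\},$$
$$g_j(\lambda)=u_j(\lambda)+\frac1m\Big(D_{N^o}(\hat\mu^o,\lambda)-\sum_iu_i(\lambda)\Big).$$
By (1),
$$g_j\ge u_j\ge0,\qquad\sum_jg_j(\lambda)=D_{N^o}(\hat\mu^o,\lambda).\tag{4}$$

**Sampling rule:** If the plan is accepted, study $j$ draws $\lceil\hat N^j_a\rceil$ samples from each $a\in A_j$. It then runs at most $\lceil L\rceil$ rounds, each of which draws one more sample from every arm in $A_j$.

**Stopping and recommendation rule:** Let $M^j$ and $\hat\mu^j$ be the counts and means of the study's online samples. After each round, the study stops and names $k_j(\hat\mu^o)$ if
$$D_{M^j}(\hat\mu^j,\lambda)+g_j(\lambda)\ge\beta\qquad\forall\lambda\in\mathrm{Alt}_j(\hat\mu^o).\tag{5}$$

**Fallback:** If the plan is not accepted, or (5) never holds, the study runs Track-and-Stop [3] on $A_j$ with fresh samples and error level $\delta/2$. On each instance, that algorithm errs with probability at most $\delta/2$ and uses $O(L)$ samples in expectation.

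### 3.1 Theoretical guarantees

**Theorem 3.1.** *For every $\delta\le1/e$ and every logging policy, the algorithm is jointly $\delta$-correct.*

**Theorem 3.2.** *Fix the studies and an instance $\mu$, and let $\delta\to0$ with $\tau_1=O(L)$. Suppose that $N^o/L\to n$ and $\min_aN^o_a\to\infty$ in probability under $\mu$. Then the algorithm satisfies*
$$\sum_j\mathbb E_\mu[\tau^j]=T(\mu,n)\,L+o(L),$$
*and all jointly $\delta$-correct policies have total cost at least $T(\mu,n)L-o(L)$.*

These are proved in Appendices C and D. Coordinates of $n$ may be zero, so a pilot of $o(L)$ offline samples per arm is enough, provided its size diverges.

**Corollary 3.3.** *Consider a single study under the assumptions of Theorem 3.2, and let $m\ge1$ be an integer. Among policies with $\mathbb E[e(H)^m]^{1/m}\le\delta$ on every instance, the least expected online cost is $T_1(\mu,n/m)L+o(L)$.*

*Proof.* Since $\|e\|_k\le\|e\|_m$ for $k\le m$, the condition holds exactly when $m$ copies of the policy are jointly $\delta$-correct. When all $A_j$ are equal, the least-norm plan is symmetric, so our algorithm consists of $m$ copies of one policy. Now apply Theorems 3.1 and 3.2 and Proposition 2.2. ∎

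**Discussion.** In the symmetric case, $g_j=D_{N^o}(\hat\mu^o,\cdot)/m$. The test (5) then weights the offline log-likelihood by $1/m$, as a power prior does.

For different questions, the pilot lets the studies agree on their shares. The next result shows that it cannot be dropped.

**Proposition 3.4.** *In the shared-control model, suppose the logging policy pulls only arm $0$. Fix $\mu_0$, and draw the gaps i.i.d. from a finitely supported law. For any jointly $\delta$-correct policies, the mean total cost is at least $m\,\mathbb E[8/\Delta^2]L_\delta-\tau_1$.*

*Proof.* The expected cost $c_j(\Delta_j)$ of study $j$ does not depend on the other gaps. We may assume $L_\delta>0$. Apply Theorem 2.1 with every gap equal to $\Delta$, and use (2) with $J=[m]$ and $\lambda\equiv\mu_0+\Delta/2$. This gives $(\tau_1+\sum_jc_j(\Delta))\Delta^2/8\ge mL_\delta$. Divide by $\Delta^2/8$ and average over $\Delta$. ∎

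Without a pilot, the mean saving is thus at most $n_0L$ to first order. A pilot of negligible size raises it to order $m^{1/3}L$.

## 4 Discussions

Replications of one question must divide a log between them. Different questions can use the same samples many times and still keep simultaneous errors as rare as independent studies guarantee.

The error guarantee and Theorem 2.1 hold at finite $\delta$. The optimality statements are first order in $L$, and the cube-root law takes $\delta\to0$ before $m\to\infty$. We have not determined the behaviour when $m$ grows with $L$. We also make no claim that (1) can be solved efficiently for arbitrary overlaps.

## Appendix A. Properties of SPEF and of the value $T$

**Lemma A.1.** *Fix an instance $\mu$.*

1. *The sublevel sets of $\mathrm{KL}(\mu_a,\cdot)$ are compact subsets of $\mathcal S$.*
2. *There is $c>0$ with $D_{\mathbf 1_{A_j}}(\mu,\lambda)\ge c$ for all $j$ and all $\lambda\in\mathrm{Alt}_j(\mu)$.*
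3. *There is a function $\omega$, with $\omega(\nu)\to0$ as $\nu\to\mu$, such that for all $w\ge0$ and all $\lambda$,*
$$|D_w(\nu,\lambda)-D_w(\mu,\lambda)|\le\omega(\nu)\big(|w|+D_w(\mu,\lambda)\big).$$

*Proof.* Let $\theta_x$ be the natural parameter for the mean $x$. As a function of $\theta_x$, $\mathrm{KL}(\mu_a,x)$ is strictly convex and vanishes only at $\theta_{\mu_a}$. Hence, for some constant $C$,
$$|\theta_x-\theta_{\mu_a}|\le C\big(1+\mathrm{KL}(\mu_a,x)\big).$$
By Fatou's lemma, the log-partition function diverges at any finite endpoint of the open parameter space. These two facts give part 1.

For part 2, the inequality $\lambda_b\ge\lambda_{k_j}$ forces one of these two means to move by at least half their gap.

Part 3 follows from the displayed bound and the identity
$$\mathrm{KL}(y,x)-\mathrm{KL}(\mu_a,x)=\mathrm{KL}(y,\mu_a)+(y-\mu_a)(\theta_{\mu_a}-\theta_x).\qquad∎$$

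**Lemma A.2.** *For an instance $\mu$,*
$$|T(\mu,n)-T(\mu,n')|\le\sum_j\sum_{a\in A_j}|n_a-n'_a|,\qquad\limsup_{(\nu,n',\ell)\to(\mu,n,1)}T(\nu,n',\ell)\le T(\mu,n).$$

*Proof.* In (2), it suffices to check those $\lambda$ that equal $\mu$ outside $\bigcup_{j\in J}A_j$. Adding $|n_a-n'_a|$ to $N^j_a$ for all $j$ and $a\in A_j$ therefore turns a feasible point for $n'$ into one for $n$. This and symmetry prove the first claim.

For the second, let $(N^j)$ solve $\mathbf P(\mu,n,1)$ and fix $\epsilon,\eta>0$. Near $(\mu,n)$, we have $\mathrm{Alt}_j(\nu)=\mathrm{Alt}_j(\mu)$ and $n'\ge(1-\eta)n$. Put $w=n'+\sum_{j\in J}(N^j+\epsilon\mathbf 1_{A_j})$. For $\lambda$ as in (2), Lemma A.1 gives
$$D_w(\nu,\lambda)\ge(1-\omega(\nu))(1-\eta)\,|J|\,(1+c\epsilon)-\omega(\nu)|w|.$$
This is at least $|J|\ell$ when $\eta$, $\omega(\nu)$ and $|\ell-1|$ are small. Then $T(\nu,n',\ell)\le T(\mu,n)+mK\epsilon$. ∎

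## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.1

We may assume that the expected costs are finite. Let $N^j$ be the vector of expected online counts of study $j$. Fix a nonempty $J$, and let $\mathcal E$ be the event that every $j\in J$ names $k_j(\mu)$. Then $\mathbb P_\mu(\mathcal E)\ge1-m\delta$. If $\lambda$ is an instance with $k_j(\lambda)\ne k_j(\mu)$ for all $j\in J$, then $\mathbb P_\lambda(\mathcal E)\le\delta^{|J|}$.

Running the logging policy and then the studies in $J$, one after another, is a single adaptive experiment with an almost surely finite stopping time. By [2, Lemma 1], the KL divergences weighted by its expected counts sum to at least the binary divergence $\mathrm{kl}(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E))$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
$$D_{\mathbb E[N^o]+\sum_{j\in J}N^j}(\mu,\lambda)\ge(1-m\delta)|J|L-\log2\ge|J|L_\delta.$$

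Such instances $\lambda$ are dense in $\bigcap_{j\in J}\mathrm{Alt}_j(\mu)$. Indeed, replacing $\lambda$ by $\lambda-\epsilon\mu$ makes the defining inequalities strict, and a further small perturbation removes ties. By continuity, $(N^j)$ satisfies (2). ∎

### B.2 Proof of Proposition 2.2

The problem is convex and invariant under permutations of the studies. It therefore has a solution with all $N^j$ equal to some $N$. For such a point, (1) reads $D_{N+n/m}(\mu,\lambda)\ge1$ on $\mathrm{Alt}_1(\mu)$. This proves the identity. The bound on $V$ follows from Lemma A.2 applied to $T_1$. ∎

### B.3 Proof of Theorem 2.3

For $n=0$ the constraints separate, so $T(\mu,0)=\sum_j|N^{j*}|$. Define
$$E_j(\lambda)=D_{N^{j*}}(\mu,\lambda)-1,\qquad Q_{ij}(\lambda)=\sum_{a\in A_i\cap A_j}\mathrm{KL}(\mu_a,\lambda_a),\qquad\kappa=\min_{j,\,a\in A_j}N^{j*}_a>0.$$
Note that $E_j\ge0$ on $\mathrm{Alt}_j(\mu)$.

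**Case 1: no collision.** We claim that, for some constant $C$ and all $i\ne j$,
$$Q_{ij}\le C(E_i+E_j)\quad\text{on }\mathrm{Alt}_i(\mu)\cap\mathrm{Alt}_j(\mu).\tag{6}$$
It suffices to prove this on each of the finitely many sets $\{\lambda_b\ge\lambda_{k_i},\ \lambda_{b'}\ge\lambda_{k_j}\}$.

Suppose first that $\lambda^{i,b}$ and $\lambda^{j,b'}$ agree on $A_i\cap A_j$. As there is no collision, they equal $\mu$ there, so $k_i,b\notin A_i\cap A_j$. These two arms alone contribute at least $1$ to $D_{N^{i*}}$. Hence $E_i\ge\kappa Q_{ij}$.

Suppose instead that they disagree on $A_i\cap A_j$. By Lemma A.1(1), $E_i+E_j$ attains its minimum $c_0$ on the set. By strict convexity in the natural parameters, $E_i=0$ forces $\lambda=\lambda^{i,b}$ on $A_i$, and $E_j=0$ forces $\lambda=\lambda^{j,b'}$ on $A_j$. These cannot both hold, so $c_0>0$. Then
$$\kappa Q_{ij}\le1+E_i\le(1+1/c_0)(E_i+E_j).$$
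This proves (6).

Now take $N^j=N^{j*}-n\mathbf 1_{A_j}$, which is nonnegative if $\|n\|_\infty\le\kappa$. Fix $J$ and $\lambda$ as in (2), and let $t_a$ be the number of studies in $J$ that contain arm $a$. Since $t_a-1\le\binom{t_a}2$,
$$\begin{aligned}D_{n+\sum_{j\in J}N^j}(\mu,\lambda)-|J|&=\sum_{j\in J}E_j-\sum_a(t_a-1)\,n_a\,\mathrm{KL}(\mu_a,\lambda_a)\\&\ge\sum_{j\in J}E_j-\|n\|_\infty\sum_{i<j\text{ in }J}Q_{ij}\ \ge\ \big(1-Cm\|n\|_\infty\big)\sum_{j\in J}E_j.\end{aligned}$$
For small $n$ this is nonnegative. The point is then feasible and saves $V_{\max}(n)$.

**Case 2: studies $i$ and $j$ collide.** Suppose a feasible point saves $V_{\max}(n)$. By (2) with $J=\{l\}$, each $N^l+n\mathbf 1_{A_l}$ is feasible for study $l$ alone. The sizes of these vectors sum to $\sum_l|N^{l*}|$, so uniqueness gives $N^l+n\mathbf 1_{A_l}=N^{l*}$ for every $l$.

Let $\lambda$ equal the two colliding alternatives on $A_i$ and $A_j$ respectively, and equal $\mu$ elsewhere. Then
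$$D_{n+N^i+N^j}(\mu,\lambda)=2-\sum_{a\in A_i\cap A_j}n_a\,\mathrm{KL}(\mu_a,\lambda_a)<2.$$
This contradicts (2) with $J=\{i,j\}$. ∎

### B.4 Proof of Theorem 2.4

All constants in this proof depend only on the family, $I$, $K_0$ and $\gamma$. Comparison with a uniform allocation gives $|N^{j*}|\le C_1$. Take a feasible point and put $s_j=|N^{j*}|-|N^j|$. We need only consider studies with $s_j>0$.

**Each saving creates a window of shortfall.** Let $\pi_b=1/\mathrm{KL}(\mu_b,x_{j,b})$. By the second identity in (3), every $N$ supported on $A_j$ satisfies $|N|=\sum_b\pi_bD_N(\mu,\lambda^{j,b})$. The first identity then gives $\sum_b\pi_b=|N^{j*}|$, and
$$s_j=\sum_b\pi_b\big(1-D_{N^j}(\mu,\lambda^{j,b})\big).$$
So some arm $b_j$ has $h_j:=1-D_{N^j}(\mu,\lambda^{j,b_j})\in[s_j/C_1,1]$. Define
$$q_j(x)=1-N^j_{k_j}\mathrm{KL}(\mu_{k_j},x)-N^j_{b_j}\mathrm{KL}(\mu_{b_j},x).$$
This function has a global maximum at a weighted average $\bar x\in I$ of the two means, where $q_j'(\bar x)=0$ and $q_j(\bar x)\ge h_j$. Since $|N^j|\le C_1$, its second derivative is bounded on $I$. Thus $q_j(x)\ge h_j-C_2(x-\bar x)^2$ on $I$. The interval $I$ has length at least $\gamma$, so
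$$\int_Iq_j^+\ \ge\ \frac{h_j}2\min\Big\{\frac\gamma2,\sqrt{\frac{h_j}{2C_2}}\Big\}\ \ge\ c_3\,s_j^{3/2}.$$

**The windows must fit under the offline evidence.** Group the studies by the set $P=\{k_j,b_j\}\cap\mathcal C$. For one group and $x\in I$, let $\lambda$ be $\mu$ with the arms $k_j,b_j$ of all its members moved to $x$.

Arms outside $\mathcal C$ belong to at most one study. Within the set $A_j$ of a member $j$, therefore, only $k_j$ and $b_j$ are moved. Constraint (1) gives
$$\sum_{j\text{ in the group}}q_j(x)^+\le\sum_{a\in P}n_a\,\mathrm{KL}(\mu_a,x).$$
Integrate over $I$ and sum over the groups. Each arm of $\mathcal C$ lies in at most $d$ of the sets $P$, so $\sum_j(s_j^+)^{3/2}\le C_4\,d|n|$. Hölder's inequality completes the proof. ∎

### B.5 Proof of Theorem 2.5

**Reduction to a packing problem.** Put $x=\lambda_0-\mu_0$. For fixed $x$, the $j$th summand in (1) is largest at $\lambda_j=\min\{\mu_j,\lambda_0\}$. So (1) becomes
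$$\sum_j\Big(1-\tfrac12N^j_0x^2-\tfrac12N^j_j\big((\Delta_j-x)^+\big)^2\Big)^+\le\tfrac12n_0x^2\qquad\forall x.$$
The constraint at $x<0$ follows from that at $-x$, and the one at $0$ follows by continuity. For $x>0$, put $w=1/x$ and multiply by $2w^2$. The constraints become
$$\sum_j\varphi_j(w)^+\le n_0\quad\forall w>0,\qquad\varphi_j(w)=2w^2-N^j_0-N^j_j\big((2w/r_j-1)^+\big)^2.\tag{7}$$
Write $s_j=2r_j^2-|N^j|$ for the saving, and $N^j_j=(1+\eta_j)r_j^2$. Expanding gives
$$\varphi_j(w)=s_j-2(w-r_j)^2-4\eta_j\,w(w-r_j)\qquad\text{for }w\ge r_j/2.\tag{8}$$
If $\eta_j=0$ and $s_j\le r_j^2/2$, then $N^j\ge0$ and
$$\varphi_j(w)^+=\big(s_j-2(w-r_j)^2\big)^+\qquad\text{for all }w>0,\tag{9}$$
because both sides vanish for $w<r_j/2$.

**Part (a).** By (7) and (8), $s_j=\varphi_j(r_j)\le n_0$. If $V=mn_0$, then at an optimum each $\varphi_j$ has its maximum $n_0$ at $r_j$. This forces $\eta_j=0$. By (9), the midpoint of $r_i$ and $r_j$ then gives $2n_0-(r_i-r_j)^2\le n_0$, which is the stated spacing.

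Conversely, assume that spacing, and take $s_j=n_0$ and $\eta_j=0$. Each function in (9) is positive on an interval of length $\sqrt{2n_0}<2\sqrt{n_0}$ centred at $r_j$. So at most two are positive at any point. Where two are positive, their sum is at most $2n_0-(r_i-r_j)^2\le n_0$. Hence (7) holds.

**Part (b), upper bound.** Let $r_{\min}$ be the left endpoint of the support, and let $0<h\le r_{\min}/2$. Divide (8) by $w$ and integrate over $[r_j-h,r_j+h]$. The term containing $\eta_j$ integrates to zero. Bounding $1/w$ above and below gives
$$s_j\le\rho_h\Big(\frac1{2h}\int_{r_j-h}^{r_j+h}\varphi_j^+\ +\ \frac{2h^2}3\Big),\qquad\rho_h=\frac{r_{\min}+h}{r_{\min}-h}.$$
Suppose $k$ of the $r_j$ lie in an interval of length $v$. By (7), their total saving is at most
$$\rho_h\Big(\frac{n_0(v+2h)}{2h}+\frac{2kh^2}3\Big).$$
For large $k$ we may choose $h=(3n_0v/(8k))^{1/3}$, and this equals
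$$\rho_h\Big(n_0+\tfrac12(3n_0v)^{2/3}k^{1/3}\Big).$$

Partition the support into finitely many intervals, with lengths $v_i$ and probabilities $p_i$. The strong law gives, almost surely,
$$\limsup_{m\to\infty}\frac V{m^{1/3}}\le\frac{(3n_0)^{2/3}}2\sum_iv_i^{2/3}p_i^{1/3}.$$
Along a sequence of partitions with vanishing mesh, the sum tends to $\int f^{1/3}$.

**Part (b), lower bound.** Fix $\epsilon\in(0,1)$. Take $\eta_j=0$ and $s_j=\sigma_m(r_j)$, where
$$\sigma_m(r)=\frac12\Big(\frac{3(1-\epsilon)n_0}{m\,f(r)}\Big)^{2/3}.$$
For large $m$, (9) applies. Let $\Phi_m(w)=\sum_j\varphi_j(w)^+$.

A summand vanishes unless $|w-r_j|=O(m^{-1/3})$. Also, $\int(\sigma-2y^2)^+dy=(2\sigma)^{3/2}/3$. Since $f$ is uniformly continuous and bounded below on its support,
$$\sup_w\mathbb E\,\Phi_m(w)\le(1-\epsilon)n_0+o(1).$$
The summands are independent and of size $O(m^{-2/3})$. By Hoeffding's inequality, $\Phi_m(w)$ exceeds its mean by $\epsilon n_0/2$ with probability at most $\exp(-c'm^{1/3})$, for some $c'>0$ independent of $w$.

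The function $\Phi_m$ is $O(m^{2/3})$-Lipschitz and vanishes outside a fixed bounded interval. A union bound over a grid of mesh $1/m$ and the Borel–Cantelli lemma show that, almost surely, (7) holds for all large $m$.

Finally, the strong law gives
$$m^{-1/3}\sum_js_j\ \to\ \tfrac12\big(3(1-\epsilon)n_0\big)^{2/3}\int f^{1/3}.$$
Let $\epsilon\to0$ along a sequence. ∎

## Appendix C. Joint $\delta$-correctness of the algorithm

*Proof of Theorem 3.1.* Let $\lambda$ be the true instance. Generate in advance one i.i.d. sequence per arm for the log, and one per arm for each study. Run all the fallbacks on separate samples, whether or not they are needed.

For a sequence from arm $a$ with running means $\bar X_k$, define
$$Z=\max_{1\le k\le B}k\,\mathrm{KL}(\bar X_k,\lambda_a).$$
These variables are independent across sequences. Chernoff's inequality and a union bound give $\mathbb P(Z\ge z)\le2Be^{-z}$. With $\alpha=L/(L+1)$,
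$$\mathbb E\,e^{\alpha Z}\le1+\int_1^\infty2B\,y^{-1/\alpha}\,dy=1+2BL\le2B(L+1).$$
Every offline count is at most $B$. Every count in (5) is at most $\lceil RL\rceil+\lceil L\rceil\le(L+1)^2\le B$.

Suppose every study in a nonempty set $U$ stops through (5) with a wrong answer. Then $\lambda\in\mathrm{Alt}_j(\hat\mu^o)$ for all $j\in U$. Summing (5) at $\lambda$ and using (4) gives
$$D_{N^o}(\hat\mu^o,\lambda)+\sum_{j\in U}D_{M^j}(\hat\mu^j,\lambda)\ge|U|\beta.$$
The left side is at most the sum of a fixed collection of at most $K(|U|+1)\le2K|U|$ of the variables $Z$. By Markov's inequality, the event has probability at most
$$\Big(\big(2B(L+1)\big)^{2K}e^{-\alpha\beta}\Big)^{|U|}=(\delta/2)^{|U|}.$$

If all studies in $J$ err, then some subset $U\subseteq J$ errs in this way and the fallbacks of $J\setminus U$ all err. The fallbacks are independent of each other and of the other samples. The probability is therefore at most
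$$\sum_{U\subseteq J}(\delta/2)^{|U|}(\delta/2)^{|J|-|U|}=\delta^{|J|}.\qquad∎$$

## Appendix D. Expected sample complexity of the algorithm

*Proof of Theorem 3.2.* Bounded convergence gives $\mathbb E[N^o]/L\to n$. Theorem 2.1, homogeneity and Lemma A.2 then give the lower bound. For the upper bound, note that $\beta/L\to1$, and fix $\epsilon\in(0,1)$.

**Cost of the plan.** The offline counts diverge, so $\hat\mu^o\to\mu$ and $R\to\infty$ in probability. Let $Y=\sum_j|\hat N^j|/L$ if the plan is accepted, and $Y=0$ otherwise. By Lemma A.2, with probability tending to one, the plan is accepted and $Y\le T(\mu,n)+\epsilon$.

We next check uniform integrability. Choose $\eta>0$ such that every $\nu$ with $\|\nu-\mu\|_\infty\le\eta$ is an instance, and $T(\nu,0)$ is bounded over these $\nu$. If $\|\hat\mu^o-\mu\|_\infty\le\eta$, then $Y\le(\beta/L)\,T(\hat\mu^o,0)$ is bounded by a constant.

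Otherwise $Y\le R\le W$, where $W$ is the last index at which the running mean of some offline sequence is more than $\eta$ from its true mean. The law of $W$ does not depend on $\delta$, and it has an exponential tail by Chernoff's inequality. Thus $Y$ is uniformly integrable, and $\limsup\mathbb E[Y]\le T(\mu,n)+\epsilon$.

**The test passes by round $\lceil\epsilon L\rceil$.** At that round, $M^j\ge\hat N^j+\epsilon L\,\mathbf 1_{A_j}$. These counts are fixed given $H$, so $\hat\mu^j\to\mu$ on $A_j$ in probability.

Fix a small $\zeta>0$. With probability tending to one, all of the following hold:

- the plan is accepted, and $\mathrm{Alt}_j(\hat\mu^o)=\mathrm{Alt}_j(\mu)$;
- $|\hat N^j|\le|M^j|\le C'L$, for a constant $C'$ that does not depend on $\zeta$;
- Lemma A.1(3) applies to both $\hat\mu^o$ and $\hat\mu^j$ with $\omega\le\zeta$.

For $\lambda\in\mathrm{Alt}_j(\mu)$, put $z=D_{\hat N^j}(\mu,\lambda)$. Lemma A.1 gives
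$$D_{M^j}(\hat\mu^j,\lambda)\ge(1-\zeta)(z+c\epsilon L)-\zeta C'L,\qquad D_{\hat N^j}(\hat\mu^o,\lambda)\le(1+\zeta)z+\zeta C'L.$$
If $z\le2\beta$, the first quantity exceeds the second by at least $(1-\zeta)c\epsilon L-4\zeta\beta-2\zeta C'L$. If $z>2\beta$, the first is at least $2(1-\zeta)\beta-\zeta C'L$. Thus, for $\zeta$ small enough and uniformly in $\lambda$,
$$D_{M^j}(\hat\mu^j,\lambda)\ge\min\big\{\beta,\ D_{\hat N^j}(\hat\mu^o,\lambda)\big\}=\beta-u_j(\lambda).$$
Since $g_j\ge u_j$, the test (5) holds.

**Total cost.** Rounding the plan costs at most $mK$ samples, and the first $\lceil\epsilon L\rceil$ rounds cost at most $mK\lceil\epsilon L\rceil$. Later rounds and fallbacks are needed with probability $o(1)$. The later rounds cost $O(L)$. Each fallback uses independent samples and has expected cost $O(L)$. Therefore
$$\limsup_{\delta\to0}\frac1L\sum_j\mathbb E_\mu[\tau^j]\le T(\mu,n)+(1+mK)\epsilon.$$
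Letting $\epsilon\to0$ completes the proof. ∎
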